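# Optimal Decision Elicitation with $O(n\log n)$ Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

*How many preference queries does it take to find a user's best decision?* We study decisions drawn from an arbitrary known set $X\subseteq\{0,1\}^n$ and a user who compares lotteries over them by an unknown linear cost with real weights. We give a randomized procedure that never errs and finds all optimal decisions with $O(n\log n)$ comparisons in expectation. This is tight, and it improves on the $\widetilde O(n^2)$ bounds from active learning and point location. Equivalently, the worst-case zero-error linear decision tree complexity of $0/1$ linear optimization is $\Theta(n\log n)$. The proof rests on a geometric fact: a convex body has few large caps, with no loss exponential in the dimension.

## 1 Introduction

A learning system often has to choose a classifier, a route or an assignment for a user who cannot state an objective but can compare alternatives. A standard approach assumes a linear cost and estimates its $n$ weights from comparisons between randomized decisions. Accuracy $\epsilon$ then takes about $n\log(n/\epsilon)$ queries [8, 17].

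No fixed accuracy identifies the optimal decision, because competing decisions may be separated only at much finer scales. Existing exact methods work in rounds. Each round spends $\widetilde O(n)$ queries and discards a constant fraction of the candidates [4, 10, 12]. This gives $\widetilde O(n\log|X|)$ queries, which is quadratic in $n$ in the worst case. Learning the user's entire ranking can indeed take $\Omega(n^2)$ queries. For finding the best decision, however, the classical lower bound method [18] gives at most $\Omega(n\log n)$.

We close this gap. Our procedure also estimates the cost, discards clearly inferior decisions and repeats. The difference is that it pays for a phase in proportion to the progress of that phase. Either the nearly optimal region has small volume, so that much is discarded, or the cost vector lies close to a short list that can be written down in advance. In the second case a few comparisons locate it in the list. A $0/1$ polytope has only $O(n\log n)$ bits of volume to lose, and this bounds the total cost.

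**Contributions.** For every finite $X\subset\mathbb Z^n$, we find all optimal decisions with $O(n\log n+\log\mathrm{Vol}(X))$ expected comparisons, where $\mathrm{Vol}$ is the normalized volume. The procedure has zero error and makes no assumption on the weights. For subsets of $\{0,1\}^n$, its lotteries use probabilities with $O(\log n)$ bits, and its query bound is optimal. We also obtain improved bounds for labeling a pool of integer points by a halfspace.

**Notations.** We write $\langle\cdot,\cdot\rangle$ for the inner product, $\|\cdot\|$ for the Euclidean norm and $\mathrm{vol}_j$ for $j$-dimensional volume. Logarithms are to base 2 unless marked otherwise, and $n\ge2$. A set is $\rho$-separated if its points are pairwise more than $\rho$ apart.

## 2 Background

### 2.1 Decisions, Costs and Volume

The learner knows a finite set $X\subset\mathbb Z^n$ with $|X|\ge2$. The cost of $x\in X$ is $\langle w,x\rangle$ for an unknown $w\in\mathbb R^n$. Let $X^*$ be the set of minimizers, and define

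$$\mathrm{gap}(x)=\langle w,x\rangle-\min_{y\in X}\langle w,y\rangle,\qquad R(Y)=\max_{x\in Y}\mathrm{gap}(x).$$

For a nonempty finite $Y\subset\mathbb Z^n$, let $d(Y)$ be its affine dimension. Its *normalized volume* $\mathrm{Vol}(Y)$ is $d(Y)!$ times the volume of $\mathrm{conv}\,Y$ within its affine hull. Here volume is scaled so that the lattice $\mathbb Z^n\cap\mathrm{span}(Y-Y)$ has covolume one. A single point has $\mathrm{Vol}=1$.

Adding an integer point outside the affine hull of $Y$ forms a pyramid. This multiplies $\mathrm{Vol}$ by the lattice height of the apex, which is a positive integer. Adding a point inside the affine hull cannot decrease $\mathrm{Vol}$ either. Hence

$$1\le \mathrm{Vol}(Y)\le\mathrm{Vol}(Z)\ \text{ for } Y\subseteq Z,\qquad \mathrm{Vol}(X)\le n!\,U^n\ \text{ for } X\subseteq\{0,\dots,U\}^n. \tag{1}$$

### 2.2 Decision Elicitation; Problem Statement

**Definition 1 (Oracle query).** A *lottery* is a probability distribution on $X$. Given two lotteries with means $p$ and $q$, the oracle returns $\mathrm{sign}\langle w,p-q\rangle\in\{-1,0,1\}$.

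**Definition 2 (Decision elicitation).** The task is to output a point of $X^*$ using oracle queries. A randomized procedure has *zero error* if it never outputs a wrong answer. Its query complexity is the supremum over $w$ of its expected number of queries.

**Remark 1.** Let $y_0,\dots,y_j\in X$ and $m_1,\dots,m_j\in\mathbb Z$. One query gives the sign of $\sum_i m_i\langle w,y_i-y_0\rangle$. To form the two lotteries, pick $i$ with probability proportional to $|m_i|$. If $m_i>0$, the first lottery plays $y_i$ and the second plays $y_0$. If $m_i<0$, the roles are exchanged. All our queries have this form.

### 2.3 Repeated Estimation – Warmup

Let $Y\subseteq X$ have dimension $d\ge1$. Choose $y_0,\dots,y_d\in Y$ spanning a simplex of maximum volume, as for a barycentric spanner [1]. Give the point $y_0+\sum_i x_i(y_i-y_0)$ the coordinates $(x_1,\dots,x_d)$. By Cramer's rule and maximality, $P=\mathrm{conv}\,Y$ becomes *normalized*, meaning that

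$$\mathrm{conv}\{0,e_1,\dots,e_d\}\subseteq P\subseteq[-1,1]^d. \tag{2}$$

Suppose that the cost is not constant on $Y$. Up to a shift and a positive scale, it equals $\langle c,\cdot\rangle$ for a unit vector $c\in\mathbb R^d$, which we call the *cost direction*. By Remark 1, we can query $\mathrm{sign}\langle c,v\rangle$ for any rational $v$.

Binary search on each coordinate estimates $c$ to accuracy $1/\mathrm{poly}(d)$ with $O(d\log d)$ queries. We can then discard the points that are clearly worse and repeat. The number of phases can be nearly linear in $n$, so we need to estimate $c$ with far fewer than $d$ queries in most phases.

## 3 Geometry of the Caps

We fix the following parameters, without trying to optimize constants:

$$\kappa=10^7+d(X)+\lceil\log\mathrm{Vol}(X)\rceil,\qquad \eta=\kappa^{-4},\qquad \rho=\kappa^{-16},\qquad \varepsilon=\kappa^{-40}.$$

Let $P\subset\mathbb R^d$ be a convex body satisfying (2), with $1\le d\le\kappa-1$. Its diameter is at most $\kappa$, its width in every direction is at least $\kappa^{-1/2}$, and it contains a ball of radius $1/(2\kappa)$.

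**Definition 3 (Cap and index).** For a unit vector $u$, let

$$C(u)=\Big\{x\in P:\ \langle u,x\rangle\le\min_{y\in P}\langle u,y\rangle+\varepsilon\Big\},\qquad k(u)=\log\frac{\mathrm{vol}_d\,P}{\mathrm{vol}_d\,C(u)}.$$

**Proposition 1 (Few large caps).** The index $k(\cdot)$ is bounded and is at least $1$. Every $\rho$-separated set of unit vectors of index at most $k$ has at most $3\cdot 8^k$ elements.

It is essential that this bound has no factor $2^{O(d)}$, since such a factor would cost $O(d)$ queries in every phase. The cube gives some intuition. A direction with $j$ significant coordinates cuts off a fraction of about $\varepsilon^j$, and about $(d/\rho)^j$ vectors approximate all such directions.

**Remark 2 (A codebook for $P$).** For each integer $k$ from $1$ to $\lceil\sup_u k(u)\rceil$, take a maximal $\rho$-separated set among the unit vectors of index at most $k$. Give each of its elements weight $16^{-k}/3$. The resulting finite list has total weight at most $1$. Every unit vector $c$ lies within $\rho$ of an entry of weight at least $16^{-k(c)-1}/3\ge 2^{-10k(c)}$.

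Thus a cost direction can be described with $O(k(c))$ bits. We charge these bits to the potential

$$\Phi(Y)=\log\mathrm{Vol}(Y)+41\,d(Y)\log\kappa .$$

By (1), $\Phi$ is nonnegative and monotone under inclusion.

**Proposition 2 (Small caps reduce the potential).** Let $Z\subseteq Y\subseteq X$, where $Z$ contains a point of $X^*$, $R(Y)>0$ and $R(Z)\le\kappa^{-41}R(Y)$. Let $c$ be the cost direction of $Y$. Then its index in $\mathrm{conv}\,Y$ satisfies $k(c)\le\Phi(Y)-\Phi(Z)$.

Both propositions are proved in Appendix A.

## 4 Decision Elicitation

The procedure estimates the cost direction, discards decisions, and finally certifies its answer. A *probe* is a fresh random vector $(\eta/\kappa)\,m$, where $m$ is uniform on $\{-\kappa^4,\dots,\kappa^4\}^d$. Every probe has norm at most $1$.

> **Algorithm 1: Decision Elicitation**
>
> 1. Set $Y\leftarrow X$.
> 2. If $|Y|=1$, go to line 6. Otherwise normalize $\mathrm{conv}\,Y$ as in (2).
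> 3. Draw a probe $g$ and query the sign of the cost along $g$. If the sign is zero, go to line 6. If it is negative, replace $g$ by $-g$.
> 4. Set $u\leftarrow\textsf{Search}(g)$.
> 5. Set $Y\leftarrow\{x\in Y:\langle u,x\rangle\le\min_{y\in Y}\langle u,y\rangle+2\kappa\eta\}$ and go to line 2.
> 6. If $\textsf{Certify}$ accepts, output $Y$. Otherwise restart from line 1.
>
> Also restart if $\textsf{Search}$ runs out of entries, or if lines 2–5 have used more than $20000\,\Phi(X)$ queries since the last start.

A *phase* is one pass through lines 2–5. An *attempt* lasts from one start until the next start or the output. The lemmas of this section are proved in Appendix B.

### 4.1 Eliciting the Cost Direction: Lines 3–4 in Algorithm 1

For a unit vector $u$ with $\langle u,g\rangle>0$, write $\tilde u=u/\langle u,g\rangle$. After line 3 we have $\langle c,g\rangle>0$. A query along $v-sg$ therefore compares $\langle\tilde c,v\rangle$ with the number $s$.

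$\textsf{Search}$ starts from the codebook of Remark 2 and keeps only the entries with $\langle u,g\rangle\ge\eta$. It then repeats the following *round*, a weighted form of randomized selection [9].

1. Draw a remaining entry $u$ with probability proportional to its weight, and draw a probe $v$. Put $s=\langle\tilde u,v\rangle$.
2. Let $s^-$ be the largest multiple of $\eta^2$ that is at most $s-\eta^2$. Let $s^+$ be the smallest multiple of $\eta^2$ that is at least $s+\eta^2$. Use two queries to compare $\langle\tilde c,v\rangle$ with $s^-$ and $s^+$.
3. If $\langle\tilde c,v\rangle>s^+$, delete all entries $u'$ with $\langle\tilde u',v\rangle\le s$. If $\langle\tilde c,v\rangle<s^-$, delete all entries with $\langle\tilde u',v\rangle\ge s$. Otherwise return $u$.

Consider a phase in which the cost is not constant on $Y$. It is *well started* if $|\langle c,g\rangle|>2\eta$. It *succeeds* if it is well started and $\textsf{Search}$ returns $u$ with $\|u-c\|\le\eta$. Otherwise it *fails*.

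**Lemma 1.** Let $N$ be the number of rounds if the phase is well started, and $N=0$ otherwise. Then $\mathbb E N\le 51\,k(c)$, and the phase fails with probability at most $52\,k(c)/\kappa^2$.

### 4.2 Discarding Decisions: Line 5 in Algorithm 1

**Lemma 2.** Suppose that $X^*\subseteq Y$ and that a successful phase replaces $Y$ by $Y'$. Then $R(Y')\le R(Y)/\kappa$, and $\mathrm{gap}(x)>\eta R(Y)$ for every $x\in Y\setminus Y'$. In particular, $X^*\subseteq Y'$.

### 4.3 Certifying the Answer: Line 6 in Algorithm 1

Verifying each phase separately would bring back the quadratic cost, so we verify them together. Let $X=Y_0\supseteq\dots\supseteq Y_T$ be the sets of the current attempt, and fix $\hat x\in Y_T$.

First, without any queries, $\textsf{Certify}$ selects a few difference vectors. It scans the points of $Y_T$, then those of $Y_{T-1}\setminus Y_T$, and so on outwards. It maintains a linearly independent set $B$, initially empty. For the current point $x$, put $z=x-\hat x$.

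- If $z\notin\mathrm{span}\,B$, add $z$ to $B$.
- Otherwise expand $z$ in $B$. If some coefficient exceeds $\kappa$ in absolute value, replace one such basis vector by $z$.

Let $z_1,\dots,z_m$ be all the vectors that ever enter $B$, and put $b_i=\langle w,z_i\rangle$.

Next, $\textsf{Certify}$ queries the sign of each $b_i$ and rejects if one is negative. It sorts these values and renumbers them so that $b_1\le\dots\le b_m$. Whenever $b_{i+1}>0$, it locates $b_i/b_{i+1}\in[0,1]$ within an interval of length at most $\kappa^{-7}$ by binary search.

Finally, it accepts if $Y_T$ is the set of minimizers for every weight vector consistent with these answers. This check needs no further queries.

**Lemma 3.** $\textsf{Certify}$ uses $O(\Phi(X))$ queries and accepts only if $Y_T=X^*$. It accepts whenever no phase of the attempt has failed.

## 5 Guarantees

**Theorem 1.** Let $X\subset\mathbb Z^n$ be finite, with $D=d(X)\ge1$. For every $w\in\mathbb R^n$, Algorithm 1 outputs $X^*$ with zero error, using

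$$O\big(D\log(2D)+\log\mathrm{Vol}(X)\big)$$

queries in expectation. Each lottery is supported on at most $D+1$ decisions, and its probabilities have a common denominator of size $\kappa^{O(1)}$. In particular, $O(n\log(nU))$ expected queries suffice when $X\subseteq\{0,\dots,U\}^n$.

The matching lower bound combines the face-counting method of Yao and Rivest [18] with a theorem of Bárány and Pór [3].

**Theorem 2.** If $\mathrm{conv}\,X$ has $f$ facets, every zero-error procedure for decision elicitation has query complexity at least $\log_3 f$. This holds even if it may query $\mathrm{sign}\langle w,v\rangle$ for arbitrary $v\in\mathbb R^n$. Consequently, the worst-case zero-error query complexity over $X\subseteq\{0,1\}^n$ is $\Theta(n\log n)$, both for lottery comparisons and for arbitrary linear sign queries.

Appendix C proves both theorems.

## 6 Applications

### 6.1 Selecting Classifiers and Combinatorial Structures

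Take any class of classifiers and a sample of $s$ labeled examples. Suppose that the user's metric is linear in $q$ confusion counts, which may be split by class and by subpopulation. The count vectors lie in $\{0,\dots,s\}^q$. Hence $O(q\log(qs))$ expected comparisons between randomized classifiers find a classifier that is exactly optimal on the sample. Earlier exact bounds multiply $q$ by the logarithm of the number of count vectors, and that logarithm can itself exceed $q$.

For any family of edge sets in a graph with $m$ edges, $O(m\log m)$ expected queries suffice. For traveling salesperson tours on $v$ cities this is $O(v^2\log v)$, whereas the bounds of [4, 12] give $\widetilde O(v^3)$.

### 6.2 Labeling a Pool by a Halfspace

**Corollary 1.** Given $h_1,\dots,h_N\in\{-U,\dots,U\}^n$, all the values $\mathrm{sign}\langle w,h_i\rangle$ can be found with zero error using $O(n\log(nNU))$ linear sign queries in expectation.

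The proof is in Appendix C. The bound of [12] for this task is $O(n\log(nU)\log N)$, so a product of logarithms becomes a sum. For 3-SUM, and for sorting the pairwise sums of two lists of $n$ reals, Corollary 1 gives $O(n\log n)$ in place of $O(n\log^2n)$. For sorting, this is optimal.

Taking the pool $\{-1,0,1\}^n$ recovers the user's whole ranking of $\{0,1\}^n$ with $O(n^2)$ queries. This is also optimal, because there are $2^{\Omega(n^2)}$ threshold functions on the cube (see [5]) and each ranking accounts for at most $2^n+1$ of them. In the worst case, then, the ranking costs $\Theta(n^2)$ queries while the best decision costs $\Theta(n\log n)$.

## 7 Related Work

Linear decision trees of polynomial depth for NP-hard problems go back to Meyer auf der Heide [15] and Kolinek [14]. Kane, Lovett, Moran and Zhang [13] introduced inference dimension. Kane, Lovett and Moran [12] used it to obtain the bound quoted in Section 6.2. Their trees are deterministic and use more restricted queries than ours.

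Hopkins, Kane, Lovett and Mahajan [10] label $N$ arbitrary real points with $\widetilde O(n\log N)$ queries at bounded error, and with $n^{1+o(1)}\log N$ queries at zero error. Adapting the cost of a round to its progress, and verifying only at the end, both appear in their work. Their progress is counted in points, so the factor $\log N$ remains.

The closest work on optimization is by Cohen-Addad et al. [4]. They use $O(n\log^2n\log|X|)$ comparisons for any $X\subseteq\{0,1\}^n$, and $O(nB\log(nB))$ comparisons for integer weights bounded by $B$. Fox and Woodruff [7] give a polynomial-time comparison algorithm for weighted minimum cut. Both papers compare single decisions, so their upper bounds hold in our model, but ours does not transfer to theirs. Comparisons of randomized classifiers or policies are used for approximate elicitation in [8, 17].

Proposition 1 is related to the cap coverings of Ewald, Larman and Rogers [6] and of Bárány and Larman [2], whose constants depend on the dimension. Jiang [11] combines volume and lattice determinants in a potential that survives dimension reduction, in order to minimize convex functions with a separation oracle. Our potential serves a similar purpose.

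## 8 Discussion Points and Future Work

- **Single decisions.** $\textsf{Search}$ uses lotteries to test many coordinates at once. We do not know whether $\widetilde O(n)$ comparisons between single decisions suffice.
- **Computation.** Our guarantees concern queries only. Building the codebook is not efficient, and no efficient procedure can cover NP-hard families unless $\mathrm{NP}=\mathrm{RP}$.
- **Randomness.** Random probes reject a wrong estimate with $O(1)$ queries. We leave the deterministic complexity open.
- **Exact feedback.** The oracle must resolve arbitrarily small differences in cost. Any method that finds exact optima for arbitrary real weights needs this.

## 9 Conclusion

The optimal decision in any subset of $\{0,1\}^n$ can be elicited with $O(n\log n)$ expected lottery comparisons, and no zero-error procedure does better in general. The reason is that a cost direction is hard to describe only when learning it removes a correspondingly large amount of volume.

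## Appendix A: Proofs and Details of Section 3

Since $d\le\kappa-1$, we have $(1-1/\kappa)^d\ge1/3$.

We use the Minkowski–Radon theorem: a convex body $Q\subset\mathbb R^d$ with centroid $\mu$ contains $\mu-(Q-\mu)/d$. If an affine function $\ell$ is nonnegative on $Q$, it follows that $\ell(\mu)-(\ell(q)-\ell(\mu))/d\ge0$ for every $q\in Q$. Hence

$$\max_Q\ell\le(d+1)\,\ell(\mu)\le\kappa\,\ell(\mu). \tag{3}$$

We also need a weak form of an inequality of Rogers and Shephard [16].

**Lemma 4.** Let $Q\subseteq P$ be a convex body, and let $\pi$ be the orthogonal projection onto a $j$-dimensional subspace, where $1\le j\le d$. Then

$$\frac{\mathrm{vol}_d\,Q}{\mathrm{vol}_d\,P}\le3\kappa^j\,\frac{\mathrm{vol}_j\,\pi Q}{\mathrm{vol}_j\,\pi P}.$$

*Proof.* The case $j=d$ is trivial. Otherwise, let $F(z)$ be the $(d-j)$-dimensional volume of the fiber of $P$ over $z\in\pi P$.

Fix $z$. For every $y\in\pi P$, convexity shows that the fiber over $(1-1/\kappa)z+y/\kappa$ contains a copy of the fiber over $z$ scaled by $1-1/\kappa$. Its volume is therefore at least $F(z)/3$. As $y$ varies, these base points fill a set of volume $\kappa^{-j}\mathrm{vol}_j\,\pi P$. Thus

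$$\mathrm{vol}_d\,P\ge\tfrac13\kappa^{-j}\,\mathrm{vol}_j(\pi P)\sup_zF(z).$$

On the other hand, $\mathrm{vol}_d\,Q\le\mathrm{vol}_j(\pi Q)\sup_zF(z)$. Dividing gives the claim. ∎

### A.1 Proof of Proposition 1

Projecting onto $u$ in Lemma 4 gives $2^{-k(u)}\le3\kappa^{3/2}\varepsilon\le1/2$, so $k(u)\ge1$. The cap $C(u)$ contains a copy of $P$ shrunk by the factor $\varepsilon/\kappa$ about a minimizer of $u$. Hence $k(u)\le d\log(\kappa/\varepsilon)$.

Now let $S$ be a nonempty $\rho$-separated set of unit vectors of index at most $k$.

*Step 1: many caps share a point.* For $u\in S$, let $\mu_u$ be the centroid of $C(u)$. Define the *core* of the cap as

$$(1-1/\kappa)\,C(u)+\mu_u/\kappa\ \subseteq\ C(u).$$

Each core has volume at least $2^{-k}\mathrm{vol}_d(P)/3$. By averaging over $P$, some point $p$ lies in the cores of all members of a subset $S'\subseteq S$ with $|S'|\ge2^{-k}|S|/3$.

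*Step 2: one cap is thin in all these directions.* Fix $u_0\in S'$, and put $Q=C(u_0)$ and $\mu=\mu_{u_0}$. Then $p=(1-1/\kappa)q+\mu/\kappa$ for some $q\in Q$.

Take any $u\in S'$ and let $\ell(x)=\langle u,x\rangle-\min_{y\in P}\langle u,y\rangle$. This function is nonnegative on $P$, and $\ell(p)\le\varepsilon$ because $p\in C(u)$. Hence $\ell(\mu)\le\kappa\varepsilon$. By (3), $0\le\ell\le\kappa^2\varepsilon$ on $Q$. So $Q$ has width at most $\kappa^2\varepsilon$ in every direction $u\in S'$.

*Step 3: these directions nearly lie in a small subspace.* Choose $u_1,\dots,u_j\in S'$ greedily, each at distance more than $\rho/4$ from the span of its predecessors, until no further choice is possible. Then $j\ge1$, and all of $S'$ is within $\rho/4$ of $E=\mathrm{span}(u_1,\dots,u_j)$. Let $\pi$ be the projection onto $E$.

The vectors $u_1,\dots,u_j$ span a parallelepiped of volume at least $(\rho/4)^j$. By Step 2,

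$$\mathrm{vol}_j\,\pi Q\le(4\kappa^2\varepsilon/\rho)^j.$$

The set $\pi P$ contains a ball of radius $1/(2\kappa)$, and therefore a cube of side $\kappa^{-3/2}$. Lemma 4 now gives

$$2^{-k}\le3\,\big(4\kappa^{9/2}\varepsilon/\rho\big)^j\le(\kappa^5\varepsilon/\rho)^j=\kappa^{-19j}\le\rho^j .$$

*Step 4: counting.* The projections of the members of $S'$ lie in the unit ball of $E$ and are pairwise more than $\rho/2$ apart. Comparing volumes of balls gives

$$|S'|\le(1+4/\rho)^j\le\rho^{-2j}\le4^k.$$

Together with Step 1, this yields $|S|\le3\cdot8^k$. ∎

### A.2 Proof of Proposition 2

Put $P=\mathrm{conv}\,Y$, $\theta=\kappa^{-41}$ and $j=d(Y)-d(Z)$. Fix $x^*\in Z\cap X^*$.

In normalized coordinates, $\langle c,\cdot\rangle$ has range at most $\kappa$ on $P$, and $\theta\kappa=\varepsilon$. So every point of $P$ with gap at most $\theta R(Y)$ lies in $C(c)$. In particular, $Z\subseteq C(c)$.

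Choose $y_1,\dots,y_j\in Y$ such that $Z'=Z\cup\{y_1,\dots,y_j\}$ has the same affine hull as $Y$. Consider the affine map of this hull that fixes every point of $Z$ and sends each $y_i$ to $x^*+\theta(y_i-x^*)$. Its determinant is $\theta^j$.

The image of each $y_i$ lies in $P$ and has gap at most $\theta R(Y)$. The map therefore sends $\mathrm{conv}\,Z'$ into the convex set $C(c)$. Ratios of volumes do not depend on the coordinates, so (1) gives

$$2^{-k(c)}\ge\theta^j\,\frac{\mathrm{Vol}(Z')}{\mathrm{Vol}(Y)}\ge\theta^j\,\frac{\mathrm{Vol}(Z)}{\mathrm{Vol}(Y)}=2^{\Phi(Z)-\Phi(Y)}. \qquad ∎$$

## Appendix B: Derivations of Section 4

### B.1 Proof of Lemma 1

*Probes are rarely orthogonal to a fixed vector.* For a fixed $z\ne0$ and a probe $v$,

$$\Pr\big[\,|\langle z,v\rangle|\le2\eta\|z\|\,\big]\le\kappa^{-2}. \tag{4}$$

To see this, pick $i$ with $|z_i|\ge\|z\|/\sqrt\kappa$, and condition on the other coordinates of $v=(\eta/\kappa)m$. The event confines $m_i$ to an interval of length at most $4\kappa^{3/2}$. Its probability is thus at most $(4\kappa^{3/2}+1)/(2\kappa^4+1)\le\kappa^{-2}$.

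By (4), the phase is well started with probability at least $1-\kappa^{-2}$. Condition on such a $g$, so that $\langle c,g\rangle>2\eta$ after line 3.

*A good entry always survives.* By Remark 2, some entry $u^*$ has $\|u^*-c\|\le\rho$ and weight at least $2^{-10k(c)}$. Since $\langle u^*,g\rangle\ge2\eta-\rho\ge\eta$, it is kept at the start. Moreover,

$$\|\tilde u^*-\tilde c\|\le\frac{\|u^*-c\|}{\langle u^*,g\rangle}+\frac{|\langle u^*-c,g\rangle|}{\langle u^*,g\rangle\langle c,g\rangle}\le\frac\rho\eta+\frac{\rho}{2\eta^2}\le\eta^2 .$$

If $\langle\tilde c,v\rangle>s^+\ge s+\eta^2$, then $\langle\tilde u^*,v\rangle>s$, so $u^*$ is not deleted. The other case is symmetric. Hence the remaining weight never falls below $2^{-10k(c)}$.

*There are few rounds.* Condition on the past and on $v$, and order the remaining entries by $\langle\tilde u',v\rangle$. Call the round *central* if the entries with value at most $s$, and those with value at least $s$, each carry at least a quarter of the remaining weight.

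Each of these two conditions fails with probability at most $1/4$ over the choice of $u$. So a round is central with probability at least $1/2$. A central round either returns or deletes at least a quarter of the weight. Therefore

$$\mathbb EN\le2\big(1+\log_{4/3}2^{10k(c)}\big)\le51\,k(c),$$

where we used $k(c)\ge1$.

*A wrong entry is rarely returned.* Now condition on the past and on $u$, and suppose that $\|u-c\|>\eta$. The vectors $\tilde u$ and $\tilde c$ have norm at least $1$, and their nearest points in the unit ball are $u$ and $c$. Projection onto a convex set is nonexpansive, so $\|\tilde u-\tilde c\|>\eta$.

Returning $u$ requires

$$|\langle\tilde u-\tilde c,v\rangle|\le2\eta^2\le2\eta\|\tilde u-\tilde c\|.$$

By (4), this has probability at most $\kappa^{-2}$. Summing over rounds and including the probability of a bad start, the phase fails with probability at most $(1+\mathbb EN)/\kappa^2\le52\,k(c)/\kappa^2$. ∎

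### B.2 Proof of Lemma 2

Work in normalized coordinates. Let $r\in[\kappa^{-1/2},\kappa]$ be the range of $\langle c,\cdot\rangle$ on $Y$, and fix $x^*\in X^*$. For all $x,x'\in Y$,

$$\frac{\mathrm{gap}(x)}{R(Y)}=\frac{\langle c,x-x^*\rangle}{r},\qquad|\langle u-c,x-x'\rangle|\le\kappa\eta .$$

Let $y$ minimize $\langle u,\cdot\rangle$ over $Y$. If $x$ is discarded, then

$$\langle c,x-x^*\rangle\ge\langle c,x-y\rangle>2\kappa\eta-\kappa\eta\ge\eta r.$$

If $x$ is kept, then

$$\langle c,x-x^*\rangle\le\langle u,x-x^*\rangle+\kappa\eta\le\langle u,x-y\rangle+\kappa\eta\le3\kappa\eta\le r/\kappa. \qquad ∎$$

### B.3 Proof of Lemma 3

*Number of queries.* The vertices of the simplex $\{\hat x\}\cup(\hat x+B)$ belong to $X$, so its normalized volume lies between $1$ and $\mathrm{Vol}(X)$. An addition to $B$ does not decrease this volume. A replacement multiplies it by the absolute value of the coefficient, which exceeds $\kappa$. There are at most $d(X)$ additions, so

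$$m\le d(X)+\frac{\log\mathrm{Vol}(X)}{\log\kappa}\le\kappa .$$

The signs, the sorting and the binary searches take $O(m\log\kappa)=O(\Phi(X))$ queries.

*Soundness.* The true $w$ is consistent with the answers, so acceptance implies $Y_T=X^*$.

*Completeness.* Suppose that no phase failed. Then the cost is constant on $Y_T$, and Lemma 2 gives $X^*\subseteq Y_T$. Hence $Y_T=X^*$, and every $b_i$ is nonnegative.

Let $w'$ be consistent with the answers, and put $b_i'=\langle w',z_i\rangle$. The numbers $b_i'$ have the same signs and the same weak order as the $b_i$. For $i\le l$ with $b_l>0$, we claim that

$$\left|\frac{b_i'}{b_l'}-\frac{b_i}{b_l}\right|\le m\kappa^{-7}\le\kappa^{-6}. \tag{5}$$

If $b_i=0$, both ratios vanish. Otherwise each ratio is a product of at most $m$ consecutive ratios in $[0,1]$, and corresponding factors differ by at most $\kappa^{-7}$. This proves (5).

By construction, every $x\in X$ has an expansion $x-\hat x=\sum_{i\in I}\alpha_iz_i$ with $|I|\le\kappa$ and $|\alpha_i|\le\kappa$. It uses only points scanned no later than $x$.

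If $x\in Y_T$, all these points are optimal. Then $b_i=b_i'=0$ for $i\in I$, and so $\langle w',x-\hat x\rangle=0$.

If $x\in Y_t\setminus Y_{t+1}$, all these points lie in $Y_t$. Lemma 2 gives $\mathrm{gap}(x)>\eta R(Y_t)>0$. With $l=\max I$, we therefore have $0<b_l\le R(Y_t)$ and $b_l'>0$. By (5),

$$\frac{\langle w',x-\hat x\rangle}{b_l'}\ge\frac{\mathrm{gap}(x)}{b_l}-\kappa^2\cdot\kappa^{-6}>\eta-\kappa^{-4}=0 .$$

So $Y_T$ is exactly the set of minimizers for $w'$, and $\textsf{Certify}$ accepts. ∎

## Appendix C: Proofs of Sections 5 and 6

### C.1 Proof of Theorem 1

By Lemma 3, every output equals $X^*$, and every attempt uses $O(\Phi(X))$ queries. We show that an attempt produces an output with probability at least $1/2$. For now, ignore the limit on its number of queries.

*1. The indices have a bounded sum.* Let $t=0,\dots,L-1$ number the phases in which the cost is not constant, up to and including the first failure, if there is one. Let $Y_t$ be the set at the start of phase $t$, and let $k_t$ be the index of its cost direction. Fix $x^*\in X^*$ and, for this analysis only, put $Y_t=\{x^*\}$ for $t\ge L$.

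By Lemma 2, these sets are nested, contain $x^*$, and satisfy $R(Y_{t+1})\le R(Y_t)/\kappa$. Proposition 2 gives $k_t\le\Phi(Y_t)-\Phi(Y_{t+41})$ for $t<L$. Summing, on every run,

$$\sum_{t<L}k_t\le41\,\Phi(X). \tag{6}$$

Since each $k_t\ge1$, the number $L$ is bounded.

*2. Failure is unlikely.* Whether $t<L$, and the value of $k_t$, are determined before phase $t$ begins. We may therefore apply Lemma 1 conditionally on the past and sum using (6). Since $\Phi(X)\le41\kappa\log\kappa$ and $\kappa\ge10^7$,

$$\Pr[\text{some phase fails}]\le\frac{52\cdot41\,\Phi(X)}{\kappa^2}\le\frac{52\cdot41^2\log\kappa}{\kappa}\le\frac14 .$$

*3. The limit is rarely reached.* Let $N_t$ be the variable of Lemma 1 for phase $t$. If no phase fails, lines 2–5 use at most

$$M=1+\sum_{t<L}(1+2N_t)$$

queries. By Lemma 1 and (6), $\mathbb EM\le1+103\cdot41\,\Phi(X)\le5000\,\Phi(X)$. Markov's inequality gives $\Pr[M>20000\,\Phi(X)]\le1/4$.

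So, with probability at least $1/2$, no phase fails and the limit is respected. In that case $\textsf{Certify}$ accepts by Lemma 3. The expected number of attempts is at most two, and the expected number of queries is $O(\Phi(X))$.

*4. The stated bounds.* Put $V=\lceil\log\mathrm{Vol}(X)\rceil$. Then

$$D\log\kappa\le D\log(10^7+D)+D\log(1+V/D)=O(D\log(2D)+V).$$

Hence $\Phi(X)=O(D\log(2D)+\log\mathrm{Vol}(X))$. The bound for $\{0,\dots,U\}^n$ follows from (1).

It remains to check the lotteries. The entries of a probe are multiples of $\kappa^{-5}$. The thresholds $s^\pm$ are multiples of $\kappa^{-8}$ with absolute value at most $\kappa^4+1$. Thus every query vector in lines 3–4, multiplied by $\kappa^{13}$, has integer entries of size $\kappa^{O(1)}$. Each query of $\textsf{Certify}$ combines at most two vectors $z_i$ with integer coefficients of size $\kappa^{O(1)}$, and the coefficients have opposite signs when there are two. Remark 1 gives the claimed supports and denominators. ∎

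### C.2 Proof of Theorem 2

For each facet $F$ of $\mathrm{conv}\,X$, fix a vector $w_F$ whose set of minimizers over $\mathrm{conv}\,X$ is exactly $F$. Fix the random choices of the procedure, so that it becomes a ternary decision tree whose outputs are always correct.

Suppose that $w_F$ and $w_G$ reach the same leaf, with output $x$. Then $x\in F\cap G$. For small $\delta>0$, the vector $w_F-\delta w_G$ also reaches this leaf, because zero answers stay zero and the finitely many nonzero answers keep their signs. So $x$ also minimizes $w_F-\delta w_G$.

Since $w_F$ is constant on $F$, the point $x$ maximizes $w_G$ over $F$. It also minimizes $w_G$ over $\mathrm{conv}\,X$. Hence $F\subseteq G$, and so $F=G$.

The $f$ inputs therefore reach distinct leaves, or never terminate. By Kraft's inequality, their average depth is at least $\log_3f$. Averaging over the random choices, some $w_F$ needs at least $\log_3f$ queries in expectation.

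Bárány and Pór [3] proved that, for an absolute constant $a>0$ and all large $n$, some $X\subseteq\{0,1\}^n$ has a convex hull with at least $(an/\log n)^{n/4}$ facets. This gives the lower bound $\Omega(n\log n)$. Theorem 1 gives the matching upper bound. ∎

### C.3 Proof of Corollary 1

We may assume that some $h_i$ is nonzero. Let

$$X=\Big\{\sum_{i\in S}h_i:\ S\subseteq\{1,\dots,N\}\Big\}.$$

This set lies in a translate of $\{0,\dots,2NU\}^n$. Every lottery comparison is one linear sign query, so Theorem 1 finds $X^*$ with $O(n\log(nNU))$ such queries in expectation.

Choose any $S$ whose sum lies in $X^*$. By optimality, $\langle w,h_i\rangle\le0$ for $i\in S$ and $\langle w,h_i\rangle\ge0$ for $i\notin S$. Equality holds exactly when the sum over $S\triangle\{i\}$ also lies in $X^*$. This determines every sign. ∎
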